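# Two Dimensions Suffice: Quantifying MoE Routing Capacity on the Tropical Grassmannian

Claude

*Autonomous unpublished manuscript*

## Abstract

Top-$k$ routing in a Mixture-of-Experts (MoE) layer maximizes a tropical polynomial whose coefficients form the trivial point of the tropical Grassmannian. We ask what the other points can do as routers. On a line, they select at most $k(N-k)+1$ coalitions of the $N$ experts, which suggests a polynomial bound in every fixed dimension. We prove that **no polynomial bound holds in dimension two**: a router on the plane can select $N^{\Omega(\log N/\log\log N)}$ coalitions. It differs from Top-$k$ only in having a bias matrix in place of a bias vector, and it is evaluated by one bipartite matching. For fixed $k$ we also find an exact threshold. All $\binom Nk$ coalitions are reachable on any manifold of dimension $k$, whereas in $\mathbb R^{k-1}$ only a vanishing fraction are. As a consequence of the planar result, simulating one such router by polynomially wide ReLU or Top-$k$ layers can require depth $\Omega(\log N/\log\log N)$.

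## 1 Introduction

An MoE layer stores $N$ experts and evaluates a coalition of $k$ of them on each input (Shazeer et al., 2017; Dai et al., 2024). Su, Tang, Gong and Liu (2026) identify the Top-$k$ score with an elementary symmetric tropical polynomial, whose Newton polytope is the hypersimplex. They attribute the expressivity of the layer to the $\binom Nk$ vertices of this polytope. They call the survival of that factor on low-dimensional data *combinatorial resilience*.

For Top-$k$, resilience faces an obstacle. The coalition depends only on the order of the logits, so a $d$-dimensional input space reaches $N^{O(d)}$ coalitions, however large $k$ is. But the tropical description suggests a larger family of routers. Su et al. invoke the tropical Grassmannian as an analogy and leave its connection to routing open. Taken literally, each point of that space assigns a bias to every coalition, and Top-$k$ is the point where all biases vanish. This leads to our question: ***can the other points of the tropical Grassmannian escape the polynomial collapse of routing capacity in fixed dimension?***

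There are good reasons to expect that they cannot. These routers still change coalition by swapping one expert at a time. Their decision boundaries have the same $\binom N2$ directions as those of Top-$k$, and every line meets only quadratically many of their cells. Nevertheless the answer is yes, in every dimension except one. We prove the following.

- **Superpolynomial Capacity in the Plane.** For $k=\lfloor N/2\rfloor$, a Grassmannian router on $\mathbb R^2$ can realize $N^{\Omega(\log N/\log\log N)}$ coalitions (Section 4.2).
- **The Threshold for Full Capacity.** For fixed $k$ and large $N$, the least dimension in which all coalitions can be realized is exactly $k$. Top-$k$ needs at least $2k-1$ (Section 4.3).
- **Resilience on Manifolds.** Both constructions work on every manifold of the required intrinsic dimension (Section 4.4).
- **Depth and Precision.** The planar router cannot be simulated at constant depth and polynomial width. Its slopes need only polylogarithmically many bits, while logarithmically many would force polynomial capacity (Section 5).

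## 2 Related Work

### 2.1 Expressivity of Sparse Routing

Boix-Adserà and Rigollet (2025) prove approximation separations governed by $\binom Nk$ in high dimension. In fixed dimension $d$, Top-$k$ coalitions are $k$-sets of $N$ points in $\mathbb R^{d+1}$. Their number is $O(N^{\lceil d/2\rceil}k^{\lfloor d/2\rfloor+1})$ (Clarkson and Shor, 1989), so the binomial lower bound of Su et al. requires $d$ to grow with $k$.

Sharper bounds are $O(Nk^{1/3})$ for $d=1$ (Dey, 1998) and $O(Nk^{3/2})$ for $d=2$ (Sharir et al., 2001). Recent preprints obtain small power savings (OpenAI, 2026; arXiv:2612.48367). By Martínez-Sandoval and Padrol (2021), realizing every Top-$k$ coalition requires $d\ge 2k-1$ when $N\ge 2k+2$.

### 2.2 Tropical Grassmannians and Valuated Matroids

Tropical methods for ReLU networks were developed by Zhang et al. (2018). The tropical Grassmannian is due to Speyer and Sturmfels (2004). Its points are valuated matroids (Dress and Wenzel, 1992), and they subdivide the hypersimplex into matroid polytopes (Speyer, 2008). Valuated matroids are the fixed-cardinality form of gross substitutes valuations (Murota, 2003). Our constructions lie in the image of the tropical Stiefel map studied by Fink and Rincón (2015).

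### 2.3 Parametric Complexity

The closest earlier result is that of Dütting, Ezra, Feldman and Kesselheim (2021). They show that gross substitutes demand changes $O(N^2)$ times along a ray of prices. Our bound on a line uses their potential argument, and our main theorem shows that it has no polynomial analogue with two parameters.

Superpolynomial bounds are known for shortest paths and matchings when every *edge* has its own parametric weight (Carstensen, 1983; Hrubeš and Yehudayoff, 2021). Here the input changes only the weights of the experts, which are *vertices* of the matching problem. The quadratic bound on a line excludes those one-parameter examples. Recursive doubling of flow networks goes back at least to Zadeh (1973). Our new step is to double many times while adding few experts.

## 3 Preliminaries: Routers as Points of the Tropical Grassmannian

### 3.1 Coalition Biases

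Let $1\le k<N$. Expert $i\in[N]$ has an affine logit $z_i(x)=\langle w_i,x\rangle+\gamma_i$ on $\mathbb R^d$, with *slope* $w_i$. Given $p:\binom{[N]}k\to\mathbb R$, the router selects a maximizer in

$$S(x)=\max_{|I|=k}\Big(p(I)+\sum_{i\in I}z_i(x)\Big).$$

A coalition is **realized** if it is the unique maximizer at some input. Top-$k$ is the case $p=0$.

**Definition 3.1 (Grassmannian Router).** The router is *Grassmannian* if $p$ lies in the tropical Grassmannian. This means that $p(I)$ is the leading exponent of the minor indexed by $I$ of some $k\times N$ matrix of generalized power series in $t$, with real exponents and nonzero maximal minors. The **routing capacity** $C(N,k,d)$ is the largest number of coalitions realized by a Grassmannian router on $\mathbb R^d$.

Every such $p$ is a *valuated matroid*: for all $I,J$ and $i\in I\setminus J$, some $j\in J\setminus I$ satisfies

$$p(I)+p(J)\le p(I-i+j)+p(J+i-j).$$

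We use two immediate consequences.

- **(V1)** For any logits, the maximizing coalitions are the bases of a matroid.
- **(V2)** If $|Q|=k-2$ and $a,b,c,e\notin Q$ are distinct, the maximum of
$$p(Qab)+p(Qce),\qquad p(Qac)+p(Qbe),\qquad p(Qae)+p(Qbc)$$
is attained at least twice.

Routing capacity is the router's contribution to the number of linear regions. With uniform gates, constant experts $E_i=2^i$ give each realized coalition its own region. ReLU experts of width $H$ cut each routing cell into at most $\sum_{j\le d}\binom{kH}{j}$ regions.

### 3.2 Slot Routers

**Definition 3.2 (Slot Router).** Given $B\in\mathbb R^{k\times N}$, a *slot router* fills $k$ slots with distinct experts $\sigma(1),\dots,\sigma(k)$ so as to maximize

$$\sum_{s=1}^k\big(z_{\sigma(s)}(x)+B_{s,\sigma(s)}\big).$$

This is a maximum-weight bipartite matching, and it reduces to Top-$k$ when the rows of $B$ are equal. Slot routers are Grassmannian, as the matrix $(c_{si}t^{B_{si}})$ with generic coefficients shows.

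**All our lower bounds use slot routers, and all our upper bounds hold for every valuated matroid.** Constructions may set $B_{si}=-\infty$. Each tests finitely many inputs, so these entries can be replaced by a sufficiently negative number.

**Example 3.3 (All Pairs in the Plane).** Let $k=2$, $z_l(x)=lx_1+l^2x_2$, $B_{1l}=-l$ and $B_{2l}=l$. For $i<j$, take $x=(i+j,-1)/(j-i)$. The scores of the two slots are concave quadratics in $l$, with peaks at $i$ and $j$. Hence all $\binom N2$ pairs are realized. Top-2 realizes only $O(N)$ pairs in the plane.

## 4 Geometric Structure and Capacity Analysis

We treat lines first, then planes, then the dimension needed for full capacity. Finally we transfer the results to manifolds.

### 4.1 Routing on a Line

**Proposition 4.1 (Capacity on a Line).** $C(N,k,1)=k(N-k)+1$.

This is the fixed-cardinality counterpart of the bound of Dütting et al. We include a proof in Appendix A as our baseline.

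### 4.2 Capacity Analysis: The Planar Resilience Theorem

**Theorem 4.2 (Planar Resilience).** Let $m=\min(k,N-k)$. As $m\to\infty$,

$$\log_2 C(N,k,2)\ \ge\ \Big(\frac1{49}-o(1)\Big)\frac{(\log_2m)^2}{\log_2\log_2m}.$$

Consequently, for fixed $d\ge1$, the quantity $\max_kC(N,k,d)$ is polynomially bounded in $N$ if and only if $d=1$.

The proof is in Appendix B. The boundary between experts $i$ and $j$ always has normal $w_i-w_j$, but its offset now depends on the rest of the coalition. We use this dependence to place translated copies of a routing pattern at many locations.

**Remark 4.3 (Two Ways to Copy).** A translation changes each logit by a different amount. New experts must supply flow that cancels these changes, and there are two ways to arrange it.

1. Give each old expert its own helpers. Repeating this multiplies the number of experts at each step.
2. Pass a few shared paths through all the experts. Repeating this multiplies the number of paths at each step.

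We apply the first method only to the $n$ original experts, and the second to their helpers. Then $r$ doublings require only $O(nr+6^r)$ experts whose selection varies. The result is treated as a black box, and the process is repeated. The second input dimension lets a helper have an extreme slope in the direction of its own translation and a moderate slope in later directions.

### 4.3 The Threshold for Full Capacity

**Theorem 4.4 (Zero–One Law).** Fix $k$ and $d\ge1$.

1. If $d\ge k$, then $C(N,k,d)=\binom Nk$ for every $N>k$. A bias matrix of rank one suffices.
2. If $d<k$, then $C(N,k,d)=O(N^{k-\delta})$ for some $\delta=\delta(k)>0$.

The proof is in Appendix C. For the second part, we show that every sufficiently large family of coalitions contains a $k$-cube on which $p$ is additive. Realizing that cube takes $k$ dimensions.

**Table 1: Routing capacity at the trivial point and over the whole tropical Grassmannian.**

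| | Top-$k$ | Grassmannian routers |
|---|---|---|
| Line | $O(Nk^{1/3})$ | $k(N-k)+1$ |
| Plane, $k=\lfloor N/2\rfloor$ | $O(N^{5/2})$ | $N^{\Omega(\log N/\log\log N)}$ |
| Least dimension for all coalitions, $N$ large | at least $2k-1$ | exactly $k$ |

### 4.4 Effective Capacity on Manifolds

Let $C_{\mathcal M}(N,k)$ be the routing capacity when inputs are restricted to $\mathcal M\subset\mathbb R^d$.

**Corollary 4.5 (Resilience on Every Manifold).** If $\mathcal M$ is a $C^1$ submanifold of dimension $d_{\rm eff}\ge1$, then

$$C_{\mathcal M}(N,k)\ge C(N,k,d_{\rm eff}).$$

Thus Theorem 4.2 applies whenever $d_{\rm eff}\ge2$, and $C_{\mathcal M}(N,k)=\binom Nk$ whenever $d_{\rm eff}\ge k$. In contrast, a curve parametrized by polynomials of degree at most $\Delta\ge1$ satisfies

$$C_{\mathcal M}(N,k)\le\Big(1+(\Delta-1)\tbinom N2\Big)\big(k(N-k)+1\big).$$

The proof is in Appendix D.

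## 5 Architectural Laws: Depth and Precision

### 5.1 The Depth of One Router

Call a map a *layer of width $W$* if there are $W$ affine functions of its input such that the map is affine wherever their signs in $\{-,0,+\}$ are fixed. ReLU and threshold layers are examples. So is a Top-$k$ layer with uniform gates and $N$ ReLU experts of width $H$, with $W=\binom N2+NH$.

**Corollary 5.1 (Depth Separation).** For large $N$ there is a slot router with $N$ experts on $\mathbb R^2$ with the following property. Any composition of $L$ layers of width $W\ge2$ that computes its score $S$ has

$$L=\Omega\!\left(\frac{\log^2N}{\log W\,\log\log N}\right).$$

In particular, polynomial width requires depth $\Omega(\log N/\log\log N)$.

The deduction in Appendix E is the usual piece-counting argument (compare Mulmuley, 1999; Telgarsky, 2016). Counting along lines could not detect this separation, because $S$ has only $O(N^2)$ pieces on each line.

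### 5.2 The Precision Limit

**Proposition 5.2 (Precision).** A router whose slopes are integer vectors with entries bounded by $U$ in absolute value realizes at most $(2kU+1)^d$ coalitions. The routers in Theorem 4.2 can be chosen with integer slopes of $O(\log^4m)$ bits.

The proof is in Appendix F. With $O(\log N)$-bit slopes, planar capacity is therefore polynomial. With $O(\log^4N)$-bit slopes, it can be superpolynomial and is at most quasipolynomial.

## 6 Conclusion

The tropical Grassmannian is a space of routers, and its nontrivial points can do much more than Top-$k$ on low-dimensional inputs. Their capacity is quadratic on a line, superpolynomial on every surface, and complete in dimension $k$. These are statements about expressivity, and we make no claim about training or about gains at practical sizes. We have not determined the exact growth of $C(N,\lfloor N/2\rfloor,2)$, or whether it remains quasipolynomial for unrestricted real slopes.

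## Appendix A. Proof of Proposition 4.1

**Lemma A.1.** Let $p$ be a valuated matroid. Let $I\ne J$ be the unique maximizers at logit vectors $z$ and $z+\eta$, respectively, where $\eta_1\le\dots\le\eta_N$. Then $\sum_{j\in J}j>\sum_{i\in I}i$.

*Proof.* A small perturbation makes $\eta$ strictly increasing and keeps $J$ the unique maximizer. Follow the segment $z+\tau\eta$ for $0\le\tau\le1$.

Between breakpoints of the optimal value, all maximizers have the same $\eta$-weight. If there were several, (V1) would give two that differ by a single swap, which is impossible. So the maximizer is unique there.

At a breakpoint, the selection passes from the $\eta$-lightest to the $\eta$-heaviest basis of the matroid of maximizers. The greedy algorithm depends only on the order of the weights. Hence these are also the unique lightest and heaviest bases for the weights $1,\dots,N$, and the index sum strictly increases. ∎

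**Upper bound.** Order the experts by slope. By the lemma, distinct realized coalitions have distinct index sums. There are $k(N-k)+1$ possible sums.

**Lower bound.** Put $z_i(x)=ix$ and $\theta_{sj}=j-s/(k+1)$ for $s\in[k]$ and $j\in[N-k]$. Set

$$B_{s,s+j}=-\sum_{l=1}^j\theta_{sl}\qquad(0\le j\le N-k),$$

and let all other entries be $-\infty$. Away from the thresholds $\theta_{sj}$, the unique best expert for slot $s$ is $s+\#\{j:\theta_{sj}<x\}$. These indices strictly increase with $s$, so they form the unique optimal assignment. The $k(N-k)$ thresholds are distinct, and crossing each one raises the index sum by one. ∎

## Appendix B. Proof of Theorem 4.2

We build a flow network and convert it to a slot router. The certificates and conversion in B.1 are standard network flow arguments. The construction is in B.2–B.4.

### B.1 Networks and Witnesses

A *network* consists of:

- a finite loopless directed multigraph $(V,A)$;
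- a real cost $c_a$ for each arc and an integer $b_u$ for each node;
- a finite set $T$ of *terminals*, where terminal $i$ sits at a node $\nu(i)$ and has an affine logit $z_i$ on $\mathbb R^2$ with slope $w_i$.

A *state* is a pair $(f,y)\in\{0,1\}^A\times\{0,1\}^T$ such that

$$\sum_{a\text{ into }u}f_a-\sum_{a\text{ out of }u}f_a-\sum_{\nu(i)=u}y_i=b_u\qquad(u\in V).\tag{1}$$

Its value at $x$ is $\sum_iy_iz_i(x)-\sum_ac_af_a$.

For $\pi:V\to\mathbb R$ and $a=(u,v)$, write $\partial_a\pi=\pi(v)-\pi(u)$. The potential $\pi$ *certifies* the state at $x$ if

$$\begin{aligned}f_a=1&\Rightarrow\partial_a\pi\ge c_a,&\qquad f_a=0&\Rightarrow\partial_a\pi\le c_a,\\ y_i=1&\Rightarrow z_i(x)>\pi(\nu(i)),& y_i=0&\Rightarrow z_i(x)<\pi(\nu(i)).\end{aligned}$$

By (1), the value of any state equals

$$\sum_iy_i\big(z_i(x)-\pi(\nu(i))\big)+\sum_af_a(\partial_a\pi-c_a)-\sum_u\pi(u)b_u.$$

So a certified state is optimal, and all optimal states have the same $y$. A network has $K$ *witnesses* if there are $K$ inputs with certified states whose vectors $y$ are pairwise distinct.

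Two operations preserve witnesses.

- **Reversal.** Reverse an arc $a=(u,v)$, replace $(c_a,f_a)$ by $(-c_a,1-f_a)$, increase $b_u$ by one and decrease $b_v$ by one.
- **Extension.** Move a terminal $i$ from $u$ to a new node $u'$ with $b_{u'}=0$, and add an arc $(u,u')$ of cost zero. In each witness, give this arc flow $y_i$ and put $\pi(u')=\pi(u)$.

**Lemma B.1 (Conversion).** A network with $K\ge1$ witnesses yields a slot router on $\mathbb R^2$ that has $|A|+|T|$ slots, has at most $|A|+2|T|$ experts, and realizes at least $K$ coalitions.

*Proof.* Let $t_u$ be the number of terminals at $u$, and put $\mu_u=b_u+\operatorname{outdeg}(u)+t_u$. The experts at $u$ are its terminals and $\mu_u$ *shared* experts with constant logit $\Lambda$.

Each arc $a=(u,v)$ is a slot, with bias $0$ for experts at $u$ and $-c_a$ for experts at $v$. Each terminal $i$ contributes another slot, with bias $0$ for experts at $\nu(i)$. All other biases are $-\infty$.

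Send the slot of $a$ to its head if $f_a=1$, and to its tail otherwise. Equation (1) says precisely that $u$ receives $\mu_u+\sum_{\nu(i)=u}y_i$ slots. A state exists and $u$ always receives at least $t_u$ slots, so $\mu_u\ge0$. Summing over $u$ gives $\sum_u\mu_u\le|A|+|T|$.

It follows that every assignment of finite score that uses all shared experts gives a state, and that every state arises this way. The score is the value of the state plus $\Lambda\sum_u\mu_u$. For large $\Lambda$, every optimal assignment at each of the $K$ inputs uses all shared experts. The unique optimal coalition then consists of these experts and $\{i:y_i=1\}$. ∎

### B.2 Doubling

Let $\xi\in\mathbb R^2$, and let $\varphi:V\to\mathbb R$ satisfy

$$\varphi(\nu(i))=\langle w_i,\xi\rangle\qquad(i\in T).\tag{2}$$

Call an arc *tilted* if $\partial_a\varphi\ne0$. After reversals, every tilted arc has $\partial_a\varphi>0$.

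A *cover* is a nonempty finite family of directed paths along which $\varphi$ strictly increases. Each step is either a tilted arc or a new arc, called a *connector*. Every tilted arc and every connector is used exactly once in the whole family.

**Lemma B.2 (Doubling).** Suppose the network has $K$ witnesses, and fix a cover. Add its connectors, and add one parallel *twin* for each tilted arc. For each path, from $u$ to $v$ say, add two terminals:

- a *source* at $u$, with any prescribed slope $w$ satisfying $\langle w,\xi\rangle<\varphi(u)$;
- a *sink* at $v$, with any prescribed slope $w$ satisfying $\langle w,\xi\rangle>\varphi(v)$.

Then the new costs, the new intercepts and the numbers $b_u$ can be chosen so that there are $2K$ witnesses.

*Proof.* Let $R>0$ be large. Give the twin of $a$ the cost $c_a+R\,\partial_a\varphi$, and give a connector $e$ the cost $\frac R2\partial_e\varphi$. For a new terminal at $u$ with slope $w$, put $\kappa=\langle w,\xi\rangle-\varphi(u)$ and use the logit $\langle w,x\rangle-R\kappa/2$. Thus $\kappa<0$ for sources and $\kappa>0$ for sinks. Decrease each $b_u$ by the number of sources at $u$.

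From an old witness $(x,f,y,\pi)$ we form two new ones.

| | Near copy | Far copy |
|---|---|---|
| Input | $x$ | $x+R\xi$ |
| Potential | $\pi$ | $\pi+R\varphi$ |
| Untilted arc $a$ | $f_a$ | $f_a$ |
| Tilted arc $a$ | $f_a$ | $1$ |
| Twin of $a$ | $0$ | $f_a$ |
| Connector | $0$ | $1$ |
| Old terminal $i$ | $y_i$ | $y_i$ |
| Source | $1$ | $0$ |
| Sink | $0$ | $1$ |

*Conservation.* The near copy satisfies (1) by the change in $b$. The far copy carries one more unit of flow along each path of the cover. Deselecting the source and selecting the sink balances that unit at the two ends.

*Certificates.* Let $O(1)$ denote quantities independent of $R$. For arcs, the potential difference minus the cost behaves as follows.

- For an untilted arc, it keeps its old value in both copies.
- For a tilted arc, it keeps its old value in the near copy and is $R\,\partial_a\varphi+O(1)$ in the far copy.
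- For a twin, it is $-R\,\partial_a\varphi+O(1)$ in the near copy and equals the old value for $a$ in the far copy.
- For a connector, it is $-\frac R2\partial_e\varphi+O(1)$ in the near copy and $\frac R2\partial_e\varphi+O(1)$ in the far copy.

For an old terminal, the logit minus the potential is unchanged, by (2). For a new terminal, it is $-R\kappa/2+O(1)$ in the near copy and $R\kappa/2+O(1)$ in the far copy.

One sufficiently large $R$ therefore certifies all $2K$ states. The old terminals distinguish states within a copy, and any source distinguishes the two copies. ∎

### B.3 Many Doublings with Few Terminals

Call a network *separated* if the slopes of its terminals have distinct first coordinates.

**Lemma B.3 (Amplification).** Suppose a separated network has $n\ge1$ terminals and $K$ witnesses. For every $r\ge1$, there is a separated network with $2^rK$ witnesses, at most $(2r+1)n+6^r$ terminals, and at most $6^rn$ additional arcs.

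*Proof.* **Setup.** Order the first slope coordinates as $\alpha_1<\dots<\alpha_n$, and choose

$$h_0<\alpha_1<h_1<\dots<\alpha_n<h_n.$$

Add isolated nodes $g_0,\dots,g_n$, with $b=0$ and potential zero in every witness. Extend terminal $l$ a total of $r+1$ times. This creates a path

$$u_{l,r+1}\to u_{l,r}\to\dots\to u_{l,0}$$

from its original node to its new node. Call $(u_{l,t},u_{l,t-1})$ the *$t$-th stem arc* of $l$. Put $D_l=\{u_{l,0}\}$.

The disjoint sets $D_l$ will grow. *Block $l$* is the node set $D_l\cup\{g_{l-1},g_l\}$, and nodes in no block are *outer*. Define $M_1=0$ and $M_{t+1}=6M_t+4$.

We perform rounds $t=1,\dots,r$ and maintain the following conditions before round $t$.

1. The network is separated and has $2^{t-1}K$ witnesses.
2. The terminals sit at distinct nodes of $\bigcup_lD_l$. Those in $D_l$ have first slope coordinate in $(h_{l-1},h_l)$.
3. The outer nodes are the original nodes and the $u_{l,j}$ with $j\ge t$. Also, $u_{l,t-1}\in D_l$.
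4. Every arc joins two outer nodes, is a $t$-th stem arc, or has both ends in one block. Each block contains at most $M_t$ arcs.

They hold for $t=1$. Two blocks share at most one node, so no arc belongs to two blocks.

**The translation.** Choose $\xi=(1,\varepsilon)$, with $\varepsilon>0$ so small that $\langle w_i,\xi\rangle\in(h_{l-1},h_l)$ for every terminal $i$ in $D_l$ and every $l$. Define

$$\varphi(u)=\begin{cases}h_0&\text{if $u$ is outer},\\ h_l&\text{if }u=g_l,\\ \langle w_i,\xi\rangle&\text{if $u$ carries terminal }i,\\ \alpha_l&\text{if $u$ is any other node of }D_l.\end{cases}$$

Then (2) holds, and no arc between outer nodes is tilted. Within block $l$, the function $\varphi$ has its unique minimum at $g_{l-1}$ and its unique maximum at $g_l$.

**The cover.** Each $t$-th stem arc is tilted, and we let it be a path by itself.

We cover the other tilted arcs by $M_t$ paths from $g_0$ to $g_n$. Orient the tilted arcs of each block upward and number them. If the $j$-th tilted arc of block $l$ is $(u,v)$, then path $j$ crosses that block as

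$$g_{l-1}\to u\to v\to g_l.$$

The first and last steps are connectors, each omitted if its endpoints coincide. If the block has fewer than $j$ tilted arcs, path $j$ uses a single connector $g_{l-1}\to g_l$. These $n+M_t$ paths form a cover.

**The new terminals.** Assign the source and sink of the stem arc of $l$ to block $l$. Assign the sources at $g_0$ to block $1$ and the sinks at $g_n$ to block $n$.

Give each new terminal assigned to block $l$ an unused first slope coordinate in $(h_{l-1},h_l)$. Make its second coordinate sufficiently negative if it is a source, and sufficiently positive if it is a sink. Since $\varepsilon>0$, the slope conditions of Lemma B.2 hold.

Apply that lemma. Then extend each new terminal once, and put its new node in the set $D_l$ of its assigned block. Finally, move $u_{l,t}$ into $D_l$ for every $l$.

**The invariant.** Conditions 1–3 now hold for $t+1$. The only arcs between outer nodes and blocks are the $(t+1)$-st stem arcs. A block contains at most:

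- $M_t$ old arcs;
- $3M_t$ twins and connectors from the paths joining $g_0$ to $g_n$;
- four arcs from the stem, namely the stem arc, its twin and two extension arcs;
- $2M_t$ extension arcs at $g_0$ and $g_n$.

The total is at most $6M_t+4=M_{t+1}$, which proves condition 4.

**The count.** We have $M_t=\frac45(6^{t-1}-1)$. After $r$ rounds, the number of terminals is

$$n+\sum_{t=1}^r(2n+2M_t)\le(2r+1)n+6^r.$$

The added arcs are the $n$ last stem arcs and the arcs in blocks. There are at most $n(1+M_{r+1})\le6^rn$ of them. ∎

### B.4 Iteration

Start with one node, no arcs, $b=0$, and one terminal with constant logit $-1$. The state $y=0$ with potential zero is a witness.

Apply Lemma B.3 a total of $q$ times with the same $r$. The terminal counts satisfy $n_0=1$ and $n_{j+1}\le(2r+1)n_j+6^r$. By induction, $n_j\le6^r(2r+2)^j$. The final network has $2^{rq}$ witnesses, and

$$|T|\le6^r(2r+2)^q,\qquad |A|\le6^r\sum_{j<q}n_j\le36^r(2r+2)^q.$$

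For large $m$, take

$$r=\Big\lfloor\frac{\log_2m}{7}\Big\rfloor,\qquad q=\Big\lfloor\frac r{\log_2(2r+2)}\Big\rfloor.$$

Then $(2r+2)^q\le2^r$. Lemma B.1 gives a slot router that realizes $2^{rq}$ coalitions with $k'$ slots and $N'$ experts, where

$$k'\le N'\le72^r+2\cdot12^r\le128^r\le m.$$

Add $k-k'$ slots, each restricted to a new expert that no other slot can use. There are now at most $m+k\le N$ experts. Add unusable experts until there are exactly $N$. Therefore

$$\log_2C(N,k,2)\ge rq=\Big(\frac1{49}-o(1)\Big)\frac{(\log_2m)^2}{\log_2\log_2m}.$$

Capacity is nondecreasing in $d$. Taking $k=\lfloor N/2\rfloor$ for $d\ge2$, and using Proposition 4.1 for $d=1$, gives the last assertion of the theorem. ∎

## Appendix C. Proof of Theorem 4.4

**Part 1.** It suffices to take $d=k$. Choose numbers $\lambda_s>k+2+\sum_{t<s}\lambda_t^N$ successively for $s=1,\dots,k$. Define

$$G_x(j)=\sum_{s=1}^kx_s\lambda_s^j,\qquad z_i(x)=-\sum_{j=1}^iG_x(j),\qquad B_{si}=i\lambda_s.$$

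Given a coalition $i_1<\dots<i_k$, put $x_s=\frac12\lambda_s^{1-i_s}$. Then $G_x$ is strictly increasing, and

$$G_x(i_s)\le\tfrac12\Big(\sum_{t<s}\lambda_t^N+\lambda_s+k\Big)<\lambda_s<\tfrac12\lambda_s^2\le G_x(i_s+1).$$

The score of slot $s$ changes by $\lambda_s-G_x(i)$ on passing from expert $i-1$ to expert $i$. Its unique best expert is therefore $i_s$. These experts are distinct, so the coalition is realized.

**Part 2.** Here $k\ge2$. We use two classical theorems.

- *Product Ramsey theorem* (Graham et al., 1990). Given $k$ and a number of colors, there is an $M$ with the following property. If $|E_1|=\dots=|E_k|=M$, every coloring of $\prod_s\binom{E_s}2$ is constant on $\prod_s\binom{E'_s}2$ for some three-element sets $E'_s\subset E_s$.
- *Erdős (1964).* For fixed $k$ and $M$, a $k$-uniform hypergraph on $N$ vertices with no complete $k$-partite subhypergraph with parts of size $M$ has $O(N^{k-M^{1-k}})$ edges.

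Take $M$ from the first theorem with $3^{k^22^k}$ colors. By the second, it suffices to exclude disjoint $M$-element sets $E_1,\dots,E_k$ all of whose transversals are realized. Suppose such sets exist.

A choice of a pair in each $E_s$ gives $2^k$ transversals $I_\beta$, indexed by $\beta\in\{0,1\}^k$, where $\beta_s=1$ selects the larger element of pair $s$. Put $P(\beta)=p(I_\beta)$. Color the choice by the list of signs of all the differences

$$P(\beta+e_s+e_t)-P(\beta+e_s)-P(\beta+e_t)+P(\beta)\qquad(s<t,\ \beta_s=\beta_t=0).\tag{3}$$

Pass to triples $E'_s$ on which the color is constant. We claim that every sign is zero.

Suppose the sign for $(s,t,\beta)$ is nonzero. For each $u\ne s,t$, choose the pair in $E'_u$ so that $\beta_u$ selects the middle element of $E'_u$. Let $Q$ consist of these middle elements, and write $\rho(a,b)=p(Q\cup\{a,b\})$.

List $E'_s$ in order as $a_1,a_2,a_3$. List $E'_t$ as $b_1,b_2,b_3$, in order if the sign is positive and in reverse order otherwise. Then

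$$\rho(a_i,b_j)+\rho(a_{i'},b_{j'})>\rho(a_i,b_{j'})+\rho(a_{i'},b_j)\qquad(i<i',\ j<j').\tag{4}$$

For $i,j\in\{2,3\}$, apply (V2) to $a_1,a_i,b_1,b_j$. Together with (4), it forces

$$\rho(a_i,b_j)=\rho(a_1,a_i)+\rho(b_1,b_j)-\rho(a_1,b_1).$$

Hence $\rho(a_2,b_2)+\rho(a_3,b_3)=\rho(a_2,b_3)+\rho(a_3,b_2)$, contradicting (4). This proves the claim.

Now fix any pairs in the triples. All the differences (3) vanish, so $P$ is affine in $\beta$. The score of $I_\beta$ therefore has the form $\ell_0(x)+\sum_s\beta_s\ell_s(x)$, with each $\ell_s$ affine.

Wherever $I_\beta$ is the unique maximizer, $\ell_s$ is positive if $\beta_s=1$ and negative if $\beta_s=0$. Thus $k$ affine functions on $\mathbb R^d$ take all $2^k$ strict sign patterns. But they take at most $\sum_{j\le d}\binom kj$ patterns, which is less than $2^k$ when $d<k$. ∎

## Appendix D. Proof of Corollary 4.5

Project $\mathbb R^d$ orthogonally onto the tangent space at a point of $\mathcal M$, and identify that space with $\mathbb R^{d_{\rm eff}}$. By the inverse function theorem, the image of $\mathcal M$ contains a ball. After a translation and a dilation, it contains any prescribed finite set.

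Take an extremal router on $\mathbb R^{d_{\rm eff}}$, and let this finite set contain one input for each realized coalition. Composing the logits with the resulting affine map proves the lower bound.

On a polynomial curve, each difference of two logit derivatives is a polynomial of degree at most $\Delta-1$. The roots of the nonzero differences divide the parameter line into at most $1+(\Delta-1)\binom N2$ closed intervals. On each interval the experts can be ordered so that their derivatives are nondecreasing in the index. Lemma A.1 then allows at most $k(N-k)+1$ realized coalitions on that interval. ∎

## Appendix E. Proof of Corollary 5.1

Take the router of Theorem 4.2 with $k=\lfloor N/2\rfloor$, and let $K$ be its number of realized coalitions. Its score agrees with $K$ distinct affine functions on nonempty open sets.

On the plane, $W$ affine functions take at most $2W^2+1$ sign patterns in $\{-,0,+\}^W$. By induction, a composition of $L$ layers partitions the plane into at most $(2W^2+1)^L$ convex sets on which it is affine.

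Each of the $K$ open sets meets one of these convex sets in a set with nonempty interior. Different affine functions require different convex sets. Hence $K\le(2W^2+1)^L$, and taking logarithms proves the claim. ∎

## Appendix F. Proof of Proposition 5.2

If two coalitions have the same slope sum, their scores differ by a constant, so they cannot both be realized. There are at most $(2kU+1)^d$ integer slope sums. This proves the first assertion.

For the second, we track the slopes in Appendix B. Before each application of Lemma B.3, multiply all first slope coordinates by an integer of size $2^{O(r)}$, and rescale the witness inputs to compensate. We can then choose integers $h_l$ so that every interval $(h_{l-1},h_l)$ contains at least $2r+1+6^r$ integers. This leaves room for all new first coordinates. Over the $q$ applications, the first coordinates and the $h_l$ stay bounded in absolute value by an integer $U_1=2^{O(rq)}$.

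Suppose that before a round the second coordinates are integers bounded in absolute value by an integer $U_2\ge1$. Take $\varepsilon=1/(2U_2)$. Each $\langle w_i,\xi\rangle$ is then within $1/2$ of its first coordinate, so it lies in the required interval.

Give the new sources and sinks second coordinates $-6U_1U_2$ and $6U_1U_2$, respectively. Since $|\varphi|\le U_1$, the slope conditions of Lemma B.2 hold. After all $rq$ rounds, the second coordinates are bounded by $(6U_1)^{rq}$. All slopes therefore have $O(r^2q^2)=O(\log^4m)$ bits. ∎
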